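# The critical temperature for exponential weighting of smoothing splines in colored noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential weighting of ordered smoothers is known to satisfy an oracle inequality with a logarithmic remainder when its temperature parameter is β ≥ 4, whereas simulations favor β ≈ 1. This paper finds the exact threshold for smoothing splines. The setting is the sequence model with eigenvalues $k^{2m}$, a continuous smoothing parameter, a prior uniform in the degrees of freedom, and stationary Gaussian noise with a known continuous spectral density. Above an explicit critical value, the remainder is bounded uniformly in the signal. Below it, the worst-case remainder has the order of the square root of the oracle risk. For cubic splines in white noise, the critical value is $(33+\sqrt{33})/16=2.4215\ldots$ For ridge regression with an arbitrary spectrum and independent Gaussian noise, β > 3 gives a remainder logarithmic in the dimension, and 3 cannot be lowered. For general ordered smoothers, 4 cannot be lowered.

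**Keywords:** *exponential weighting; smoothing splines; ordered smoothers; oracle inequality; critical temperature*

## 1 Introduction

A smoothing parameter is commonly chosen by minimizing an unbiased risk estimate [1, 2]. For ordered smoothers in white noise of variance $\sigma^2$, Kneip [3] proved that this rule exceeds the oracle risk $r$ by at most a multiple of $\sigma^2+\sigma\sqrt r$.

Exponential weighting replaces the minimizer by an average, whose spread is governed by a temperature parameter β. Its analysis through Stein's formula is due to George [4] and to Leung and Barron [5], who treated projections with β ≥ 2. Dalalyan and Salmon [6] covered commuting linear smoothers with β ≥ 4. Under the same restriction, a remainder of order $\log r$ was obtained for ordered smoothers by Chernousova, Golubev, and Krymova [7] in white noise, and by Krymova [8] in colored noise. Both papers report that β ≈ 1 is a good practical choice for smoothing splines, and both note that no good oracle inequality is available there.

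Two other lines of work are close. Bellec and Yang [9] obtained a bounded remainder for ordered smoothers in white noise with a different method, Q-aggregation. For fixed dictionaries in random design, Lecué and Mendelson [10] showed that exponential weights fail at sufficiently low temperatures, and Høgsgaard, Rebeschini, and Wegel [11] proved optimality at sufficiently large constant ones. The idea of defeating the method with two nearly tied candidates appears in [10]. None of these results locates the transition for splines.

The aim here is to locate it. The answer depends on the noise through one number $\gamma\in(0,1]$, which equals 1 for white noise. For cubic splines in the model of Section 2, the choice β = 1 has a square-root remainder in the worst case if $\gamma>1/9$, and a bounded remainder if $\gamma<1/9$.

## 2 Problem Statement

The observations are
$$Y_k=\theta_k+\xi_k,\qquad k=1,\dots,n,\tag{1}$$
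where $n\le\infty$, $\theta\in\ell_2$, and ξ is a centered Gaussian sequence with known covariance Σ. The diagonal entries of Σ are $\sigma_k^2>0$. Its spectral norm, called $\sigma_{\max}^2$ in [8], is denoted by $S$. Products of sequences are coordinatewise.

A family $\mathcal H$ of nonincreasing sequences with entries in $[0,1]$ is *ordered* if any two members are comparable coordinatewise. The risk of the estimate $hY$ and the oracle risk are
$$R(h)=\|(1-h)\theta\|^2+\|\sigma h\|^2,\qquad r(\theta)=\min_{h\in\mathcal H}R(h).$$
The main objects are the *Tikhonov families*
$$h_k(x)=\frac{x}{x+\lambda_k},\qquad x\ge0,\quad 0<\lambda_1\le\lambda_2\le\cdots.\tag{2}$$

**Spline model.** Here $n=\infty$ and $\lambda_k=k^{2m}$ for an integer $m\ge1$. The noise is stationary, with covariances $c_j$, variance $\sigma^2=c_0$, and a continuous spectral density. Put
$$p=\frac1{2m},\qquad \gamma=\frac{1}{\sigma^2S}\sum_{j\in\mathbb Z}c_j^2\in(0,1].\tag{3}$$

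**Ridge model.** Here $n<\infty$, the $\lambda_k$ are arbitrary, Σ is diagonal, and $x=\infty$ is allowed. After diagonalization, this covers the in-sample prediction risk of ridge and kernel ridge regression with any design and i.i.d. Gaussian errors.

## 3 A Motivating Example

Consider regression on an equidistant grid in $[0,1]$ with independent errors of variance $\bar\sigma^2(t)$. In the Demmler–Reinsch basis [12], a smoothing spline acts on the penalized coordinates as in (2). The approximations used in [8] lead to the spline model, with
$$\gamma=\frac{\int\bar\sigma^4}{\max\bar\sigma^2\int\bar\sigma^2}.$$
Thus γ is small when the variance function has a high, narrow peak.

The following heuristic is not used in the proofs. Take $m=2$, a large $x$, and a signal supported on one coordinate with $\lambda_k\approx0.729x$. For a suitable amplitude, the risk of $h(xz)$ is approximately proportional to
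$$z^{1/4}+1.216\Big(\frac{0.729}{z+0.729}\Big)^2 .$$
Up to rounding, this function has two global minima, at $z=0$ and $z=1$.

The unbiased risk estimates fluctuate on the scale $\sqrt r$, so choosing between the minima costs order $\sqrt r$. With probability of order $\beta/\sqrt r$, exponential weighting mixes the two estimates and gains order $r$. The loss and the gain therefore have the same order, and β decides which one prevails.

## 4 Exponential Weighting and Its Critical Temperature

Let $N(h)=\sum_k\sigma_k^2h_k$, and let
$$\bar r(h)=\sum_k(h_k^2-2h_k)Y_k^2+2N(h)$$
be the unbiased estimate of $R(h)-\|\theta\|^2$. For β > 0, put $T=2\beta S$ and
$$\bar\theta=\int hY\,w(dh),\qquad w(dh)=\frac{\exp\{-\bar r(h)/T\}\,\pi(dh)}{\int\exp\{-\bar r/T\}\,d\pi}.\tag{4}$$

For a finite family, the prior of [7, 8] gives mass 1 to the largest member. Every other $h$ has mass $1-\exp\{-[N(h^+)-N(h)]/(\beta S)\}$, where $h^+$ is its successor. For the family (2), π is the limit of this prior as the grid is refined: $\pi=dN/(\beta S)$, plus a unit atom at $x=\infty$ when $n<\infty$.

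The remainder to be studied is
$$\Delta_\beta(\theta)=\mathsf E\|\bar\theta-\theta\|^2-r(\theta).$$
The earlier result is recalled for comparison only.

**Theorem 1** ([7, 8]). *Let $n$ and the ordered family $\mathcal H$ be finite, and suppose that $\|h\|^2-\|g\|^2\ge K_\circ(\|h\|_1-\|g\|_1)$ for some $K_\circ>0$ and all $h\ge g$ in $\mathcal H$. If β ≥ 4, then*
$$\Delta_\beta(\theta)\le2\beta S\log\big[C(1+r(\theta)/\sigma^2_{\min})\big].$$
*Here $\sigma_{\min}^2>0$ is the smallest eigenvalue of Σ, and $C$ depends on $K_\circ$, β, and spectral bounds for the noise.*

To define the critical value, let $s\in[0,1]$ and $P=(1+\lambda)(s+\lambda)$. Set
$$g_0=\frac{s\lambda^2}{P^3},\qquad g_j=\frac{\lambda^{j+2}}{P^3}\ \ (j=1,2,3),\qquad \iota(g)=p\int_0^\infty g(\lambda)\lambda^{p-1}d\lambda.\tag{5}$$
Write $I_j=\iota(g_j)$, $D=I_0+(1+s)I_1+I_2$, and
$$(v_0,v_1,v_2,v_3)=\Big(2s,\ -(1+s),\ \frac{1+4s+s^2}{3},\ -s(1+s)\Big).\tag{6}$$
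Let $\tau(s)$ be the smallest positive root of
$$(I_1+\tau v_1)(I_3+\tau v_3)=(I_2+\tau v_2)^2.\tag{7}$$
Finally, put $y_1=(1-p)/(1+p)$ and
$$y(s)=y_1\Big(1-\frac{2(1-s)^2\tau(s)}{3D}\Big),\quad B(y)=1+\frac{(2+p)\gamma-p}{1+y},\quad \beta_m(\gamma)=\max_{0\le s\le1}B(y(s)).\tag{8}$$

The main result follows.

**Theorem 2.** *Consider the spline model.*

*(a) If $\beta>\beta_m(\gamma)$, then for all $\theta\in\ell_2$,*
$$\mathsf E\|\bar\theta-\theta\|^2\le r(\theta)+C\sigma^2 .$$

*(b) If $0<\beta<\beta_m(\gamma)$, then for all $r\ge C\sigma^2$,*
$$c\,\sigma\sqrt r\le\sup_{\theta:\ r(\theta)\le r}\Delta_\beta(\theta)\le C\sigma\sqrt r .$$

*The positive constants depend only on β, $m$, and the correlations $c_j/c_0$.*

**Corollary 1.** *For cubic splines,*
$$\beta_2(\gamma)=\begin{cases}1+\dfrac{17+\sqrt{33}}{128}\,(9\gamma-1),&\gamma\ge1/9,\\[2mm] 1+\dfrac5{32}\,(9\gamma-1),&\gamma\le1/9.\end{cases}$$
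*In white noise, $\beta_2(1)=(33+\sqrt{33})/16$.*

Part (a) has no logarithm, so it strengthens the known form of the remainder even for β ≥ 4. In white noise, $2+p\le\beta_m(1)<3$ for every $m$. Hence both β = 1 and the Leung–Barron value β = 2 are subcritical. Also $\beta_2(\gamma)>27/32$, so the temperature must scale with $S$: no fixed multiple of $\sigma^2$ works for all stationary noises.

Larger classes of smoothers have larger thresholds.

**Theorem 3.** *(a) In the ridge model, if β > 3, then $\Delta_\beta(\theta)\le C_\beta S\log(n+1)$ for all θ, where $C_\beta$ depends only on β.*

*(b) If $0<\beta<3$, there is $c>0$ such that, for infinitely many $n$, some ridge model with $\Sigma=I$ and some θ satisfy $\Delta_\beta(\theta)\ge c\sqrt n$.*

**Theorem 4.** *Let the noise be as in the spline model, and let $0<\beta<4$. For all large $n$, there are a two-element ordered family in $\mathbb R^n$ and a signal θ with $r(\theta)\le C\sigma^2n$ and $\Delta_\beta(\theta)\ge c\sigma^2\sqrt n$. The condition of Theorem 1 holds, and the positive constants $c,C,K_\circ$ do not depend on $n$.*

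## 5 Proofs

Stein's formula expresses the remainder through a quantity $J$ attached to pairs of smoothers. The classical argument makes $J$ nonpositive for every pair. Here it is enough to control pairs that nearly minimize $\bar r$. For the family (2), such a pair satisfies three linear constraints, and these lead to a moment problem solved by (7). For the lower bounds, the extremal moments are realized by a signal.

Write $u=1-h$ and $\ell(h)=\bar r(h)-\min\bar r$. Primes refer to a second smoother $h'$. The symbol $w[\cdot]$ denotes the average over $w$, or over $w\otimes w$ for functions of a pair. For stationary noise, σ = 1 by scaling.

### 5.1 Preliminary facts

The $L^q$ norm of a centered Gaussian polynomial of degree two is at most $C_q$ times its standard deviation [13]. This is used together with
$$\operatorname{Var}\langle a,\xi\rangle\le S\|a\|^2,\qquad \operatorname{Var}\sum a_k\xi_k^2\le2S\|\sigma a\|^2.\tag{9}$$
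The first lemma is the standard bound for ordered processes [3, 14].

**Lemma 1.** *For $0<\varepsilon\le1$, there is a random variable $U_\varepsilon\ge0$ with $\|U_\varepsilon\|_{L^q}\le C_qS/\varepsilon$ for every $q\ge1$, such that for all $h\in\mathcal H$,*
$$\big|\bar r(h)+\|\theta\|^2+2\langle\theta,\xi\rangle-R(h)\big|+\big|\|hY-\theta\|^2-R(h)\big|\le\varepsilon R(h)+U_\varepsilon .$$

*Proof.* Both expressions are fixed linear combinations of $\sum u_k^i\theta_k\xi_k$ and $\sum h_k^i(\xi_k^2-\sigma_k^2)$, $i=1,2$. Index the first kind by $t=\|u\theta\|^2$ and the second by $t=\|\sigma h\|^2$, with value zero at $t=0$. By ordering and (9), increments have variance at most $CS|t-t'|$. Dyadic chaining bounds the $L^q$ norm of the supremum over $t\le b$ by $C_q\sqrt{Sb}$.

Take $b_j=2^jS/\varepsilon^2$. Using moments of order $2q+2$, the excess over $\varepsilon t$ on $[b_j,b_{j+1}]$ has $q$th moment at most $C_q2^{-j}(S/\varepsilon)^q$. Sum over $j\ge0$, add the range $t\le b_0$, and rescale ε. ∎

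It follows that
$$\ell(h)\ge(1-\varepsilon)R(h)-(1+\varepsilon)r(\theta)-2U_\varepsilon.\tag{10}$$
If $\hat h$ minimizes $\bar r$ and $h\ge\hat h$, then $\ell(h)\le2[N(h)-N(\hat h)]$. As in [7], this gives $\int\exp(-\ell/T)\,d\pi\ge1$, so $dw/d\pi\le\exp(-\ell/T)$.

Suppose that $r(\theta)\le C\nu$ and $\pi\{R\le t\}\le C(\nu+t)$ for some $\nu\ge1$. By (10), $\pi\{\ell\le t\}\le C(\nu+U_{1/2}+t)$. Therefore
$$w[R^q]\le C_q(\nu+U_{1/2})^q,\qquad w[\ell]\le C\log(1+\nu+U_{1/2}).\tag{11}$$
In the spline model, $N\le C(1+\|h\|^2)$, so (11) holds with $\nu=1+r(\theta)$.

Since $\|\theta\|^2+\mathsf E\min\bar r\le r(\theta)$, convexity and Lemma 1 give
$$\Delta_\beta(\theta)\le\mathsf E\,w[\ell]+\varepsilon\,\mathsf E\,w[R]+C/\varepsilon.$$
The choice $\varepsilon=(1+r(\theta))^{-1/2}$ proves the upper bound in Theorem 2(b).

The next identity is the Stein computation of [5], written for pairs.

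**Lemma 2.** *Let $d=h-h'$, $\kappa=u+u'$, and*
$$J(h,h')=\frac2S\langle\Sigma\,\kappa dY,dY\rangle-\beta\|dY\|^2.$$
*Then*
$$\mathsf E\|\bar\theta-\theta\|^2=\|\theta\|^2+\mathsf E\min\bar r+\mathsf E\,w[\ell]+\frac1{2\beta}\mathsf E\,w[J].\tag{12}$$

*Proof.* One has $\|\bar\theta\|^2=w[\|hY\|^2]-\frac12w[\|dY\|^2]$. Also $\nabla\bar r(h)-\nabla\bar r(h')=-2\kappa dY$. Gaussian integration by parts gives
$$\mathsf E\langle\bar\theta,\xi\rangle=\mathsf E\,w[N]+T^{-1}\mathsf E\,w[\langle\Sigma\kappa dY,dY\rangle].$$
Substitute both into $\|\bar\theta-\theta\|^2=\|\theta\|^2+\|\bar\theta\|^2-2\langle\bar\theta,Y\rangle+2\langle\bar\theta,\xi\rangle$.

For $n=\infty$, integrate by parts coordinatewise. The resulting series are dominated by polynomials in $x$, $x'$, and $\sum k^{-2m}(Y_k^2+\xi_k^2)$, which are integrable by (11). ∎

### 5.2 Nearly tied Tikhonov smoothers

Fix $0<x'<x<\infty$, and let $h=h(x)$, $h'=h(x')$, $s=x'/x$, and $\delta=1-s$. Regard sequences as functions of $\lambda=\lambda_k/x$. Then
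$$d=\delta e,\qquad e=hu'=\lambda/P.$$
Products of the functions $h(z)$ and $u(z)$, at any parameter values, are log-concave in $\log\lambda$ and hence unimodal. In particular, the $g_j$ are unimodal, and $g_j\le hu'^2$. Direct expansion gives
$$e^2=g_0+(1+s)g_1+g_2,\qquad \kappa e^2=(1+s)g_1+2g_2.\tag{13}$$

For a function $F(z)$, define three functionals by divided differences:
$$\mathcal L_1F=F[s,1],\qquad\mathcal L_2F=F[s,1,1],\qquad\mathcal L_3F=sF[s,s,1,1].$$
They all vanish exactly when $F(s)=F(1)$ and the derivative of $F$ vanishes at both points. Applied to $u^2=\lambda^2/(z+\lambda)^2$ and $h=z/(z+\lambda)$, they give
$$\begin{aligned}-\mathcal L_1u^2&=(1+s)g_0+(1+4s+s^2)g_1+3(1+s)g_2+2g_3,\\ \mathcal L_2u^2&=(1+2s)g_0+(1+5s)g_1+3g_2,\\ -\mathcal L_3u^2&=2(1+s)g_0+4sg_1,\end{aligned}\tag{14}$$
$$\mathcal L_1h=e,\qquad\mathcal L_2h=-he,\qquad\mathcal L_3h=hh'e.\tag{15}$$
The vector (6) spans the kernel of the coefficient matrix in (14).

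From now on $F(z)=\ell(h(xz))$. Adding the last two lines of (14) and using (13) and (15) yields
$$2\sum\kappa_kd_k^2Y_k^2=\|dY\|^2+2\|\sigma d\|^2+\delta^2(\mathcal L_2+\mathcal L_3)F.\tag{16}$$

**Lemma 3.** *For every ε > 0, there is $C_\varepsilon$, depending only on ε, such that*
$$|\mathcal L_iF|\le\varepsilon\big(\|eY\|^2+\|\sigma e\|^2\big)+C_\varepsilon\frac{\ell+\ell'}{\delta^2},\qquad i=1,2,3.$$

*Proof.* Let $H=\|eY\|^2+\|\sigma e\|^2$, $\eta=(\ell+\ell')/\delta^2$, and $0<t\le1/4$. Clearly $|\mathcal L_1F|\le\eta$.

Suppose first that $s<1/2$, and let $z_0\in\{s,1\}$. Since $h$ is concave in $z$,
$$z^2F''(z)\le6\|u(xz)h(xz)Y\|^2\le CH\qquad\text{on }[z_0/2,2z_0].$$
Taylor's formula and $F(z_0\pm tz_0)\ge0$ give $z_0|F'(z_0)|\le\eta/t+CHt$. The functionals are bounded combinations of $F(s)$, $F(1)$, $sF'(s)$, and $F'(1)$, so a small $t$ proves the claim.

Now let $s\ge1/2$ and $G(z)=zF(z)\ge0$. The fourth derivatives of $zu^2$ and $zh$ are $z^{-3}u^2h^3(120h-96)$ and $24z^{-3}u^2h^3$. Hence $|G^{(4)}|\le CH$ on $[1/4,5/4]$. Hermite interpolation gives
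$$G(z)=L(z)+(z-s)(z-1)\psi(z)+O(H)(z-s)^2(z-1)^2,$$
where $\psi(z)=G[s,1,1]+(z-1)G[s,s,1,1]$. The linear interpolant $L$ satisfies $|L(z)|\le\eta\delta\max(|z-s|,|z-1|)$.

Put $a=\eta/t+CHt(t+\delta)$. From $G\ge0$,
$$\psi(s-t),\ \psi(1+t)\ge-a,\qquad\psi(s+t\delta),\ \psi(1-t\delta)\le a.$$
So the slope of ψ is at most $2a/(t+\delta-t\delta)$ in absolute value, and $|\psi(1-t\delta)|\le a$. Both coefficients of ψ are therefore $O(\eta/t^2+Ht)$. By the Leibniz rule they equal $(\mathcal L_1+\mathcal L_2)F$ and $(\mathcal L_2+\mathcal L_3)F$. Take $t$ small. ∎

**Proof of Theorem 3(a).** Choose ε > 0 with $\beta-1-\varepsilon\ge(2+\varepsilon)(1+\varepsilon)$. Since Σ is diagonal, (16) and Lemma 3 give
$$J\le(2+\varepsilon)\sum d_k^2\big[\sigma_k^2-(1+\varepsilon)Y_k^2\big]+C(\ell+\ell').$$
This extends to $x=\infty$ by continuity.

The sequence $d^2$ is unimodal and at most 1. Integrating over its level sets bounds the sum by
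$$\max_{\mathcal I}\Big(\sum_{k\in\mathcal I}[\sigma_k^2-(1+\varepsilon)Y_k^2]\Big)_+,$$
where $\mathcal I$ runs over intervals. For $t=c_\varepsilon/S$ with $c_\varepsilon$ small,
$$\mathsf E\exp\{t[\sigma_k^2-(1+\varepsilon)Y_k^2]\}\le\exp(t\sigma_k^2)\,[1+2t(1+\varepsilon)\sigma_k^2]^{-1/2}\le1.$$
So the maximum has mean at most $t^{-1}\log(1+n^2)$.

By Jensen's inequality, $w[\ell]\le T\log\pi(\mathcal H)\le T\log(1+n/\beta)$. Now apply (12). ∎

### 5.3 Splines above the critical temperature

**The moment problem.** Integrating the derivatives of $\lambda^{p+2}P^{-2}$ and $\lambda^{p+3}P^{-2}$ over $(0,\infty)$ gives
$$(2-p)I_2=p(1+s)I_1+(2+p)I_0,\qquad(1-p)I_3=(1+p)(1+s)I_2+(3+p)sI_1.\tag{17}$$
Hence $\iota(e^2)=D$ and $\iota(\kappa e^2)=(1+p/2)D$.

For $h=z/(z+\lambda)$, the integral $\iota(h)$ is proportional to $z^p$, and $z\,\partial_zh=h-h^2$. Thus $\iota(h^2)=(1-p)\iota(h)$, that is,
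$$\iota(h^2)=y_1\,\iota(1-u^2).\tag{18}$$

The matrix $\left(\begin{smallmatrix}I_1&I_2\\I_2&I_3\end{smallmatrix}\right)$ is positive definite and continuous in $s\in[0,1]$. The number $\tau(s)$ is the largest τ for which it stays positive semidefinite when each $I_j$ is replaced by $I_j+\tau v_j$. Its reciprocal is a largest generalized eigenvalue, which is positive because $v_1<0$. So $\tau(s)$ and $y(s)$ are well defined and continuous.

Suppose that a linear functional μ satisfies
$$\mu(g_j)=y_1(I_j+\tau v_j),\qquad j=0,\dots,3,\tag{19}$$
and put $y=y_1[1-2\delta^2\tau/(3D)]$. By (13), $\mu(e^2)=yD$ and $\mu(\kappa e^2)=(1-p+y)D/2$. Consequently,
$$2\mu(\kappa e^2)+2\gamma\iota(\kappa e^2)-\beta[\mu(e^2)+D]=(1+y)D\,[B(y)-\beta].\tag{20}$$
At $\tau=\tau(s)$, the moments (19) are nonnegative and $\mu(g_2)>0$. Hence $0<y(s)\le y(1)=y_1$.

**Two auxiliary bounds.** Let $0\le x'\le x$. Compare $\bar r$ at $x'$ and $2x$, using $u'^2-u(2x)^2\ge hu'^2/2$ and $N(h(2x))\le2N$. This gives
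$$\sum h_ku_k'^2Y_k^2\le2\ell'+8N.\tag{21}$$

Next, let $\Xi_\varepsilon$ be the smallest nonnegative number such that
$$\Big|\sum_{k\in\mathcal I}(Y_kY_{k+j}-\theta_k\theta_{k+j}-c_j)\Big|\le\varepsilon A_{\mathcal I,j}+\Xi_\varepsilon,\qquad A_{\mathcal I,j}=\sum_{k\in\mathcal I}(\theta_k^2+\theta_{k+j}^2)+\max\mathcal I,$$
for all $|j|\le1/\varepsilon$ and all finite intervals on which the indices are positive.

The sum on the left is centered, with variance at most $CA_{\mathcal I,j}$. By its eighth moment, its expected excess over $\varepsilon A_{\mathcal I,j}$ is at most $C_\varepsilon(\max\mathcal I)^{-3}$. This is summable over intervals, so $\mathsf E\,\Xi_\varepsilon\le C_\varepsilon$ uniformly in θ.

For unimodal $0\le g\le h$ vanishing at $k\le-j$, integration over level sets gives
$$\Big|\sum g_k(Y_kY_{k+j}-\theta_k\theta_{k+j}-c_j)\Big|\le\varepsilon\sum g_k(\theta_k^2+\theta_{k+j}^2)+\varepsilon N+\Xi_\varepsilon.\tag{22}$$

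**Lemma 4.** *If $\beta>\beta_m(\gamma)$, there are ε > 0 and $C$ such that, for all θ, $Y$, and $0<x'<x$,*
$$J\le-\varepsilon\delta^2N+C(\ell+\ell'+1+\Xi_\varepsilon).$$

*Proof.* By (21), $J\le C\delta^2(\ell'+N)$ always. It is therefore enough to find ε such that
$$\ell+\ell'\le\varepsilon\delta^2N\ \text{ and }\ 1+\Xi_\varepsilon\le\varepsilon N\quad\Longrightarrow\quad J\le-\varepsilon\delta^2N.$$
Suppose that no such ε exists, and take counterexamples $(\theta,Y,x,x')$ along a sequence $\varepsilon\to0$. Then $\nu=x^p\asymp N\to\infty$. Passing to a subsequence, assume $s\to s_*\in[0,1]$. Put $\mu(g)=\nu^{-1}\sum g_k\theta_k^2$.

*Step 1: the moments of μ.* Every unimodal $g(\lambda)$ with $0\le g\le h$ satisfies $|\sum g_k-\nu\iota(g)|\le2$. By (21) and (22), $\mu(hu'^2)=O(1)$. For unimodal $0\le g\le hu'^2$, it follows that
$$\nu^{-1}\sum g_kY_k^2=\mu(g)+\iota(g)+o(1).\tag{23}$$

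Lemma 3 gives $\mathcal L_iF=o(\nu)$ for $i=1,2,3$. Introduce also
$$\mathcal L_4F=\delta^{-2}\Big(F(s)+F(1)-\frac2\delta\int_s^1F\Big).$$
Since $F\ge0$, one has $\mathcal L_4F\le o(\nu)$. Moreover,
$$\mathcal L_4u^2=e^2,\qquad-\mathcal L_4h=\frac2{\delta^3}\int_s^1\frac{(z-s)(1-z)}z\cdot\frac{ze}{z+\lambda}\,dz.$$
The last expression is a mixture of unimodal functions. Its total mass is at most 1, because $(z-s)/z\le\delta$.

Use (14), (15), (18), (23), and $u^2+2h=1+h^2$ to obtain
$$\nu^{-1}\mathcal L_iF=(\mu-y_1\iota)(\mathcal L_iu^2)+o(1),\qquad i=1,\dots,4.$$

Define τ by (19) with $j=1$. It is bounded, so assume $\tau\to\tau_*$. The system (14) is triangular in the remaining three moments, with pivots at least 2. Hence (19) holds in the limit for every $j$.

As μ is a positive measure, $\mu(g_3-2bg_2+b^2g_1)\ge0$ for every real $b$. Therefore $\tau_*\le\tau(s_*)$, and the corresponding $y$ satisfies $y\ge y(s_*)$. The inequality for $\mathcal L_4$ gives $y\le y(1)$. Since $B$ is monotone, $B(y)\le\beta_m(\gamma)$.

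*Step 2: the correlations.* With $g=\kappa e^2$, the claim is that
$$\nu^{-1}\langle\Sigma\kappa eY,eY\rangle\le S\mu(g)+\gamma S\iota(g)+o(1).\tag{24}$$
Fix integers $M$ and $K\ge2M$. Replace Σ by the Toeplitz matrix $\tilde\Sigma$ with entries $\tilde c_j=(1-|j|/M)_+c_j$. Then $\|\tilde\Sigma\|\le S$, and $\|\Sigma-\tilde\Sigma\|\to0$ as $M\to\infty$ by Fejér's theorem. The replacement costs $O(\nu)\|\Sigma-\tilde\Sigma\|$.

Let $x''=\max(x',1)$. For $k\le K$, one has $u'_k\le C_K/x''$ and $h_k(x'')\ge1/C_K$. Applying (21) at $x''$ gives
$$\sum_{k\le K}g_kY_k^2\le\frac{C_K}{x''}\big[\ell'+N(h(x''))\big]\le C_K(\ell'+1)=o(\nu).$$
By the Cauchy–Schwarz inequality, the first $K$ coordinates of $\kappa eY$ contribute $o(\nu)$.

For $k>K$ and $|j|\le M$, the ratios $e_{k+j}/e_k$ and $g_{k+j}/g_k$ are $1+O(M/K)$. The other coordinates therefore contribute
$$\sum_j\tilde c_j\sum_{k>K}g_kY_kY_{k+j}+O(\nu M^2/K).$$
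By (13) and (22), $Y_kY_{k+j}$ may be replaced by $\theta_k\theta_{k+j}+c_j$ at a cost $o(\nu)$. The terms with $c_j$ sum to at most $\gamma S\sum g_k$.

In the signal terms, replace $g_k$ by $\sqrt{g_kg_{k+j}}$ at a cost $O(\nu M^2/K)$. They are then at most $S\sum g_k\theta_k^2$. Pass to the limit along the sequence, then let $K\to\infty$ and $M\to\infty$. This proves (24).

Together, (20), (23), and (24) give $\limsup J/(\delta^2\nu)<0$. This contradicts $J>-\varepsilon\delta^2N$. ∎

The negative term in Lemma 4 absorbs the entropy of the weights, which is why no logarithm remains.

**Lemma 5.** *In the spline model, let $V=w[(N-N')^2/\max(N,N')]$. Then $w[\ell]\le C+C\log(1+V)$.*

*Proof.* Let $\hat x$ minimize $\bar r$, let $\hat N$ be the corresponding value of $N$, and put $\omega=(1+\hat N)^{1/2}$.

First, $\ell\le C$ on the set $E=\{\hat N\le N\le\hat N+\omega\}$. For $\hat N\le1$, this follows from $\ell\le2(N-\hat N)$. For $\hat N>1$, the bound $x\,dN/dx=\sum u_kh_k\ge cN$ shows that $x/\hat x-1\le C/\omega$ on $E$. By (21) with $x'=\hat x$, one has $x^2\,d^2\bar r/dx^2\le48N$ there. Taylor's formula at the critical point $\hat x$ gives the claim.

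Let $Z=\int\exp(-\ell/T)\,dN$ and $\rho=|N-\hat N|/\omega$. Then $1\ge w(E)\ge c\omega/Z$. If $\rho\ge2$ and $N'\in E$, the integrand of $V$ is at least $\rho/6$. Hence
$$1+w[\rho]\le C(1+V)Z/\omega,\qquad w[N]\le\omega^2+C(1+V)Z.$$

The density of $w$ with respect to $dN$ is at most $1/Z$. So, given $N$, the event $|N-N'|\ge Z/4$ has probability at least 1/2. Jensen's inequality then gives $V\ge cZ^2/(w[N]+Z)$. It follows that $Z\le C(1+V)^2\omega$ and $1+w[\rho]\le C(1+V)^3$.

A second application of Jensen's inequality finishes the proof:
$$w[\ell]/T-2\log(1+w[\rho])\le\log\Big(\frac1Z\int\frac{dN}{(1+\rho)^2}\Big)\le\log\frac{2\omega}Z\le C.\qquad∎$$

**Proof of Theorem 2(a).** The ratio $N/x$ decreases in $x$, so $\delta^2N\ge(N-N')^2/N$ for $x'<x$. By (12) and Lemmas 4 and 5,
$$\Delta_\beta(\theta)\le\mathsf E\big[C+C\,\Xi_\varepsilon+C\log(1+V)-cV\big]\le C.\qquad∎$$

### 5.4 Lower bounds

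Consider problems indexed by $\nu\to\infty$, with $\sigma_k=1$ and bounded $S$. In each, take $h^0\le h^1$ in $\mathcal H$ and put $\chi=(u^0)^2-(u^1)^2$. Assume that, for constants $A$ and $\zeta>0$,
$$R(h^1)-R(h^0)=\zeta\sqrt\nu,\quad R(h^1)\le A\nu,\quad\langle\Sigma\chi\theta,\chi\theta\rangle\ge\frac\nu A,\quad\mathsf EJ(h^1,h^0)\ge\frac\nu A.\tag{25}$$
Assume also that either $\mathcal H=\{h^0,h^1\}$, or $\mathcal H$ is a Tikhonov family with the following properties:

- $\pi\{R\le t\}\le C(\nu+t)$;
- $h^i=h(xz_i)$, where $z_0,z_1$ converge to distinct positive limits;
- $R(h(xz))\ge R(h^i)+c\nu(z-z_i)^2$ on $O_i$, where $O_0,O_1\subset(0,\infty)$ are fixed disjoint compact intervals around these limits;
- $R(h(xz))\ge R(h^0)+c\nu$ for all other $z$.

**Lemma 6.** *If ζ exceeds a constant depending only on $A$ and the bound on $S$, then $\Delta_\beta(\theta)\ge c\sqrt\nu$ for some $c>0$ and all large ν.*

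*Proof. Step 1: localization.* The following hold outside an event whose probability is smaller than any power of $1/\nu$:

- $U_\varepsilon\le\nu^{0.1}$ for a small fixed ε, and $\|u^0h^1Y\|^2\le C\nu$;
- $J(h^1,h^0)$ and $\langle\Sigma\chi\theta,\chi Y\rangle$ are within $\nu^{0.6}$ of their means;
- in the Tikhonov case, the $z$-derivative of $\bar r-R$ is at most $\nu^{0.6}$ in absolute value on $O_0\cup O_1$.

The bound on $U_\varepsilon$ follows from Lemma 1. The other quantities are Gaussian polynomials of degree at most two with variance $O(\nu)$. For the supremum in the last item, use $\sup|f|\le C\int(|f|+|f'|)$.

By (10) and (11), the exceptional event and the smoothers with $\ell>\nu^{0.1}$ contribute $o(1)$ to every expectation below. On the good event, (10) gives $\ell\ge c\nu$ outside $O_0\cup O_1$, while on $O_i$,
$$\bar r(h(xz))-\bar r(h^i)\ge c\nu(z-z_i)^2-\nu^{0.6}|z-z_i|.$$
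So the remaining smoothers satisfy $|z-z_i|\le C\nu^{-0.4}$ for one $i$, and hence $\|(h-h^i)Y\|\le C\nu^{0.1}$. Also $\bar r\ge\bar r(h^i)-C\nu^{0.2}$ on $O_i$. For a two-element family these conclusions are trivial.

Cut $\mathcal H$ between the two minima into a lower part $\mathcal H_0$ and an upper part $\mathcal H_1$. Put $W=w(\mathcal H_1)$ and $X=\bar r(h^0)-\bar r(h^1)$. Then (12) gives
$$\Delta_\beta(\theta)\ge-\mathsf EX_++\beta^{-1}\big[\mathsf EJ(h^1,h^0)+O(\nu^{0.6})\big]\,\mathsf E\,W(1-W)-C\nu^{0.2}.\tag{26}$$

*Step 2: the probability of mixing.* Let $\Gamma=\langle\chi\theta,\xi\rangle$, $v^2=\operatorname{Var}X$, and $t=\zeta\sqrt\nu/v$. By (9) and (25), $4\nu/A\le v^2\le12SA\nu$. Moreover $\mathsf EX=-tv$ and $\operatorname{Cov}(X,\Gamma)=2\operatorname{Var}\Gamma$.

The quadratic part of $X$ has eigenvalues at most $S=o(\sqrt\nu)$. Diagonalizing it shows that $(X,\Gamma)/\sqrt\nu$ is asymptotically Gaussian. With φ the standard normal density,
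$$\mathsf EX_+\le v\varphi(t)/t^2+o(\sqrt\nu),\qquad\mathsf E[\Gamma\mathbf 1\{X>0\}]=2\varphi(t)\operatorname{Var}\Gamma/v+o(\sqrt\nu).$$

By Step 1, $W-\mathbf 1\{X>0\}$ is negligible when $|X|>\nu^{0.3}$, so it tends to zero in $L^2$. Thus $\mathsf E[\Gamma W]$ has the same expansion. On the other hand, Gaussian integration by parts and Step 1 give
$$\begin{aligned}\mathsf E[\Gamma W]&=\frac2T\,\mathsf E\int_{\mathcal H_1}\!\int_{\mathcal H_0}\langle\Sigma\chi\theta,(u'^2-u^2)Y\rangle\,w(dh')\,w(dh)\\&=\frac2T\big[\operatorname{Var}\Gamma+O(\nu^{0.6})\big]\,\mathsf E\,W(1-W)+o(1).\end{aligned}$$
Therefore $\mathsf E\,W(1-W)=T\varphi(t)/v+o(\nu^{-1/2})$. Substitution into (26) yields
$$\Delta_\beta(\theta)\ge\varphi(t)\Big(\frac{2S\nu}{Av}-\frac v{t^2}\Big)+o(\sqrt\nu).$$
For a large fixed ζ, the right-hand side is at least $c\sqrt\nu$. ∎

**Proof of the lower bound in Theorem 2(b).** By continuity, choose $s\in(0,1)$ with $B(y(s))>\beta$. Let $\mu_j=y_1(I_j+\tau(s)v_j)$. These numbers are positive, and $\mu_1\mu_3=\mu_2^2$. The Cauchy–Schwarz inequality gives $I_0I_2>sI_1^2$, and the signs in (6) then give $\mu_0\mu_2>s\mu_1^2$. Put
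$$b=\frac{\mu_2}{\mu_1},\qquad a_1=\frac{\mu_1}{g_1(b)},\qquad a_0=s^2\Big(\mu_0-\frac{s\mu_1}b\Big)>0.$$
The functional $\mu(g)=a_1g(b)+a_0\lim_{\lambda\to0}g(\lambda)/\lambda^2$ satisfies (19) with $\tau=\tau(s)$. Consider
$$\mathcal R(z)=\iota(h^2)+\mu(u^2)=az^p+\frac{a_0}{z^2}+\frac{a_1b^2}{(z+b)^2},$$
where $a>0$ depends only on $p$.

By (14) and (18), $\mathcal L_i\mathcal R=0$ for $i=1,2,3$. So $\mathcal R(s)=\mathcal R(1)$, and $\mathcal R'$ vanishes at $s$, at 1, and at some point between them. The coefficients of
$$z^3(z+b)^3\mathcal R'(z)=apz^{p+2}(z+b)^3-2a_0(z+b)^3-2a_1b^2z^3,$$
ordered by exponent, have three sign changes. By Descartes' rule for real exponents, these three zeros are simple and there are no other positive ones. Hence $s$ and 1 are the only global minimizers, and both are nondegenerate.

Now construct the signal. Let $x=\nu^{1/p}$ and $\theta_1^2=a_0\nu x^2$. On the $\lfloor\sqrt\nu\rfloor$ coordinates following $\lfloor b^p\nu\rfloor$, let θ be a top eigenvector of the corresponding block of Σ, with squared norm $\tilde a_1\nu$. Its eigenvalue tends to $S$. All other coordinates are zero.

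If $\tilde a_1\to a_1$, then $R(h(xz))/\nu\to\mathcal R(z)$ locally uniformly with two derivatives. Small and large $z$ are controlled by the monotonicity of bias and variance. The gap between the two local minima is continuous in $\tilde a_1$. After division by ν, its limit has derivative
$$\frac{b^2}{(1+b)^2}-\frac{b^2}{(s+b)^2}\ne0$$
at $a_1$. So for any ζ, one can choose $\tilde a_1\to a_1$ to make the gap equal to $\zeta\sqrt\nu$. Let $h^0,h^1$ be the local minimizers.

It remains to check (25). One has
$$\mathsf EJ=\frac2S\Big(\langle\Sigma\chi\theta,d\theta\rangle+\sum_{k,l}c_{k-l}^2\chi_kd_l\Big)-\beta\big(\|d\theta\|^2+\|d\|^2\big).$$
Here $\chi_1\theta_1=o(\sqrt\nu)$. The interaction of the first coordinate with the block is $o(\nu)$, because $\sum c_j^2<\infty$. On the block, $d$ and χ tend to positive constants. Consequently,
$$\frac{\langle\Sigma\chi\theta,d\theta\rangle}\nu\to S\delta^2\mu(\kappa e^2),\qquad\frac{\|d\theta\|^2}\nu\to\delta^2\mu(e^2),\qquad\frac{\|d\|^2}\nu\to\delta^2D,$$
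and $\langle\Sigma\chi\theta,\chi\theta\rangle/\nu$ has a positive limit. By dominated convergence over $k-l$, the double sum divided by ν tends to $\gamma S\delta^2\iota(\kappa e^2)$.

By (20), $\mathsf EJ/\nu$ has a positive limit. None of these limits depends on ζ. Lemma 6 applies, and the choice $\nu=r/A$ completes the proof. ∎

**Proof of Theorem 3(b).** Let $f(z)=z^2/(1+z)^2+z^2/32$. Its second derivative, $(2-4z)/(1+z)^4+1/16$, is negative exactly on one bounded interval. Also $f'(0)=0$, and $f'>0$ on $(0,\infty)$. Hence, for some $a>0$, the function $f(z)-az$ has exactly two global minimizers, both positive and nondegenerate.

Take ν eigenvalues equal to 1 and $\nu\Lambda^2/32$ equal to Λ, where Λ is a large multiple of 8. Let $\theta_n^2=a\Lambda\nu/2$, with all other coordinates zero. With $\tilde z=\Lambda z/(\Lambda+z)$,
$$\frac{R(h(z))}\nu-\frac{a\Lambda}2=\frac{z^2}{(1+z)^2}+\frac{\tilde z^2}{32}-a\tilde z+\frac{a\tilde z^2}{2\Lambda}.$$
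This is positive for $\tilde z>32a$, and it tends to $f(z)-az$ locally with two derivatives as $\Lambda\to\infty$. After a slight change of $a$, it therefore has exactly two global minimizers, both nondegenerate.

For this pair, taking expectations in (16) gives
$$\mathsf EJ=(3-\beta)\|d\|^2+(1-\beta)\|d\theta\|^2\ge\nu\,[c(3-\beta)-C/\Lambda].$$
Fix Λ so that this is positive. A further change of $a$ by $O(\nu^{-1/2})$ produces the gap $\zeta\sqrt\nu$. Since $n\asymp\nu$, Lemma 6 proves the claim. ∎

**Proof of Theorem 4.** Let $n=\nu$, and fix a small ε and a large $M$. Put $h^0_k=\varepsilon$ for all $k$. Put $h^1_k=2\varepsilon$ for $k\le M$ and $h^1_k=\varepsilon+\varepsilon^3$ otherwise. The condition of Theorem 1 holds with $K_\circ=2\varepsilon$.

Let θ be a top eigenvector of the leading $M\times M$ block $\Sigma_M$, padded with zeros and scaled so that $R(h^1)-R(h^0)=\zeta\sqrt\nu$. Then
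$$\|\theta\|^2/\nu\to\varepsilon^3\,\frac{2+\varepsilon^2}{2-3\varepsilon}>\varepsilon^3,$$
so $\|d\|^2\le\varepsilon\|d\theta\|^2$ for large ν. Hence
$$\mathsf EJ\ge\|d\theta\|^2\big[2(2-3\varepsilon)\|\Sigma_M\|/S-\beta(1+\varepsilon)\big].$$
For β < 4, the bracket is bounded below by a positive constant when ε is small and $M$ is large. Apply Lemma 6. ∎

### 5.5 Proof of Corollary 1

Let $p=1/4$, so that $\max_sy(s)=y_1=3/5$. Since $B(y)=1+(9\gamma-1)/[4(1+y)]$, it suffices to show that
$$\min_sy(s)=y(0)=(9-\sqrt{33})/8.$$
The relations (17) become
$$7I_2=(1+s)I_1+9I_0,\qquad3I_3=5(1+s)I_2+13sI_1,\qquad D=\tfrac89[2I_2+(1+s)I_1].$$

Let $b=(3+\sqrt{33})/12$, a root of $6b^2=3b+1$. At $s=0$, one has $I_1=7I_2$, $I_3=5I_2/3$, and $D=8I_2$. Equation (7) gives $\tau(0)=(30b-18)I_2$, and $y(0)$ has the stated value. It remains to prove
$$(1-s)^2\tau(s)\le\tfrac34(5b-3)D.\tag{27}$$

Positive semidefiniteness at the vector $(-b,1)$ gives
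$$\tau(s)Q(s)\le I_3-2bI_2+b^2I_1,\qquad Q(s)=(1+s)(s+b^2)+\tfrac23b(1+4s+s^2).$$
The power series of $Q(s)/(1-s)^2$ has nonnegative coefficients. Keeping the first two gives
$$\tfrac23(5b-3)\frac{Q(s)}{(1-s)^2}\ge\alpha+2.36s,\qquad\alpha=\frac{9b+17}{54}.$$
Thus (27) follows if
$$\Phi=(\alpha+2.36s)[2I_2+(1+s)I_1]-(I_3-2bI_2+b^2I_1)\ge0.$$
With $\rho=(9b-4)/27=0.0947\ldots$, eliminating $I_3$ gives
$$\Phi\ge(7\rho+3s)I_2-(\rho+1.54s)I_1.$$

For $s>0$, substitute $\lambda=\sqrt s\exp(t)$ in (5). Up to a common factor, $I_0/\sqrt s$ and $I_1$ are the integrals of $\cosh(3t/4)$ and $\cosh(t/4)$ against $(1+s+2\sqrt s\cosh t)^{-3}$. So $I_0\ge\sqrt s\,I_1$, and hence $7I_2\ge(1+9\sqrt s)I_1$. Therefore
$$\Phi\ge I_1\sqrt s\,(0.85-1.12\sqrt s+3.8s)\ge0.\qquad∎$$

## 6 Concluding Remarks

In the spline model, the worst-case remainder of exponential weighting drops from order $\sqrt r$ to a constant as β crosses $\beta_m(\gamma)$. This answers the question left open in [7, 8]. In white noise, no logarithmic oracle inequality holds at β = 1. For $\gamma<1/(4m+1)$, the same choice has a bounded remainder.

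The unfavorable signals constructed here have two well-separated smoothing parameters of nearly equal risk. The lower bounds therefore do not conflict with the good performance of β ≈ 1 on the signals simulated in [7, 8].

The constants have not been optimized. The behavior at $\beta=\beta_m(\gamma)$ itself, and at β = 3 in the ridge model, remains open.
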